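# Lipschitz-bounded 1D convolutions in the $\ell_p$ norm: undecidability and the limits of direct parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $\ell_p$ norms in which Lipschitz-bounded 1D convolutions can be parameterized independently of the signal length and without conservatism. This is possible for $p=1,2,\infty$, and we prove that these are the only cases. For every other $p$, the 1-Lipschitz kernels of size two with 16 channels form a convex body that is not definable in any o-minimal structure. Hence every parameterization built from algebraic operations, matrix factorizations, exponentials and logarithms misses an open set of them. We further construct a 1-Lipschitz convolution with two states that has no definable storage function. Finally, for rational $p>1$ other than $2$, we show that it is undecidable whether a convolution is 1-Lipschitz, even if it has four states, a fixed number of channels and no activation function.

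## I. Introduction

A Lipschitz bound turns the classification margin of a neural network into a certified radius, and the choice of norm decides which perturbations are covered. For the $\ell_2$ norm, direct parameterizations map free variables to weights that satisfy a linear matrix inequality (LMI), so that the bound holds throughout training. Pauli, Wang, Manchester and Allgöwer [1] developed such a parameterization for 1D convolutional neural networks (CNNs). They treat a convolution as a finite impulse response (FIR) filter in state space, obtain a quadratic storage function from a controllability Gramian, and recover the kernel from a Cayley transform. In contrast to the Fourier construction in [2], the result does not refer to the signal length. It has since been extended to 2D, strided and dilated convolutions [3], again in quadratic norms. In the $\ell_1$ and $\ell_\infty$ norms it suffices to bound column or row sums [4].

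We ask whether the same can be done for the remaining exponents. For a single convolution the question looks benign. The layer is linear, the admissible kernels form a finite-dimensional convex set, and for a fixed signal length one can simply divide by the induced norm. For $p=2$, the bounded real lemma removes the dependence on the length at no cost.

The strongest obstruction known to us is that matrix $p$-norms are NP-hard to approximate [5]; see [6] for recent hardness results on $\ell_p$ Lipschitz constants of networks. These results concern running time as the dimension grows. For rational $p$, the underlying problems are semialgebraic and decidable. Non-semialgebraic stability regions [7] and undecidability [8] are known for switched systems, and reachability is undecidable for linear systems with nonconvex input constraints [9]. An FIR filter has neither switching nor constraints. Other obstructions to LMI descriptions are studied in [10], [11].

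Our main contribution is to show that, for $p\notin\{1,2,\infty\}$, the worst-case input of a linear FIR filter can be forced to execute an arbitrary program. This rules out a complete parameterization, a bounded real lemma and an exact verification algorithm, each in a sense made precise below. We borrow three ideas. Appending a small block to a matrix with prescribed maximizers comes from [5]. Encoding a computation in a translation-invariant sum of local penalties is familiar from [12]. Disproving semialgebraicity with a curve that leaves a set infinitely often goes back to [7]. The new step is to store unbounded counters in the ratios of a few state variables, and to let the signal decay so that any faulty step costs more gain than it can earn later.

Section II states the problem, and Section III collects preliminaries. Section IV turns programs into convolutions, and Section V derives the main results. Section VI works out an example, and Section VII concludes.

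**Notation:** The norm $\|\cdot\|_p$ of a vector, matrix or signal is the $\ell_p$ norm of all its entries stacked together, as in [1] for $p=2$. We drop the subscript when it is $p$, and $p'$ is the conjugate exponent. By $\mathbf 1$ we denote the all-ones vector. Powers of vectors, exponentials $\lambda^v$ and inequalities between vectors are taken entrywise.

## II. Problem statement

We consider a convolution with $c$ input channels, $d$ output channels and kernel size $m$,

$$
y_k=\sum_{j=0}^{m-1}K_j u_{k-j},\qquad k=0,\dots,N-1, \tag{1}
$$

where $K_j\in\mathbb R^{d\times c}$ and $u_k=0$ for $k<0$. A bias does not affect the Lipschitz constant and is omitted. Activation functions are discussed in Remark 10. We write

$$
\operatorname{Lip}_{p,N}(K)=\max_{u\ne0}\frac{\|y\|_p}{\|u\|_p},\qquad 
\operatorname{Lip}_p(K)=\sup_N\operatorname{Lip}_{p,N}(K).
$$

The second quantity is the $\ell_p$ gain of the filter, and it is a norm on the space of kernels. By scaling, it suffices to study its unit ball $\mathcal B_p=\{K:\operatorname{Lip}_p(K)\le1\}$.

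**Problem 1.** Given $p,c,d,m$, find an explicit map $\kappa\mapsto K\in\mathcal B_p$ of finitely many variables whose image is dense in $\mathcal B_p$.

We call such a parameterization *complete*. Section III-B gives "explicit" a broad meaning.

Adding zero channels or zero taps does not change the gain. Moreover, with $K^\top=(K_0^\top,\dots,K_{m-1}^\top)$, transposing the block Toeplitz matrix of (1) and reversing time gives

$$
\operatorname{Lip}_{p,N}(K)=\operatorname{Lip}_{p',N}(K^\top). \tag{2}
$$

We use (2) to pass from $p>2$ to $p<2$.

## III. Preliminaries

In this section, we recall storage functions and tame sets, and we introduce the programs that our convolutions will execute.

### A. State space representations and storage functions

A realization of (1) is a finite-dimensional system

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=0, \tag{3}
$$

with the same input-output map. A system with $A=0$ and $n$ states is a convolution of size two, with $K_0=D$ and $K_1=CB$ of rank at most $n$.

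For $p<\infty$, a *storage function* is a function $V$ with values in $[0,\infty]$ such that $V(0)=0$ and

$$
V(Ax+Bu)+\|Cx+Du\|^p\le V(x)+\|u\|^p\qquad\forall x,u. \tag{4}
$$

One exists if and only if $K\in\mathcal B_p$ [13]. Indeed, summing (4) proves the gain bound. Conversely, one can take the available storage, which is the supremum of $\sum_k(\|y_k\|^p-\|u_k\|^p)$ over all finite trajectories that start at $x$. For $p=2$ and a controllable realization, $V$ can be chosen quadratic, and (4) becomes an LMI.

### B. Tame sets

We fix an arbitrary o-minimal expansion of the real field [14] in which $\exp$ is definable. The last requirement loses nothing, since $\exp$ can be added to any o-minimal expansion of the real field [15]. A set or map is *tame* if it is definable in this structure with real parameters. We use two properties.

* **(T1)** Anything described from tame sets and maps by finitely many Boolean operations and real quantifiers is tame. This covers images, preimages, closures, infima and suprema.
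* **(T2)** A tame subset of $\mathbb R$ is a finite union of points and intervals.

The reader may think of $\mathbb R_{\mathrm{an},\exp}$ [16]. It contains all semialgebraic maps, such as Cayley transforms, Gramians and Cholesky factors, as well as $\exp$, $\log$, real powers and analytic functions restricted to compact boxes. By (T1), a tame parameterization may even use the optimal value of a finite-dimensional nonconvex problem with tame data.

### C. Register programs

A *program* on $n$ registers consists of vectors $s,f\in\mathbb Z^n$ and finitely many rules. A rule $r$ is given by $a^r,b^r\in\mathbb Z^n$ and a partition $\mathcal P_r$ of $\{1,\dots,n\}$. It permits the step

$$
v\to v-a^r+b^r\quad\text{if } v-a^r \text{ is constant on each block of }\mathcal P_r .
$$

The program *accepts in $T\ge 0$ steps* if some sequence of $T$ permitted steps leads from $s$ to $f+\mathbb Z\mathbf 1$.

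Only differences of registers matter. Adding integer multiples of $\mathbf 1$ to any of $s,f,a^r,b^r$ therefore changes neither acceptance nor the number of steps, and we may assume

$$
s\ge0,\qquad f\ge0,\qquad b^r\ge0,\qquad a^r\ge b^r+\mathbf 1 . \tag{5}
$$

**Lemma 2.** There is a fixed list of rules on four registers such that it is undecidable, given $\sigma\in\mathbb N$, whether the program with $s=(0,0,\sigma,0)$ and $f=(0,0,1,0)$ accepts.

*Proof.* Conway [17] proved the following. For every partial recursive function $\varphi$, there is a map $g$ of the positive integers into themselves, with $g(\sigma)/\sigma$ periodic, such that $g(2^t),g(g(2^t)),\dots$ contains a power of two exactly when $\varphi(t)$ is defined. The first such power is then $2^{\varphi(t)}$.

Let $\varphi$ be zero on the halting set and undefined elsewhere. Then it is undecidable whether the $g$-orbit of $\sigma$ contains $1$. If $P$ is the period, there are integers $\mu_i,\nu_i$ with $g(Pj+i)=\mu_i j+\nu_i$ for $0\le i<P$.

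Put $w=(v_2-v_1,v_3-v_1,v_4-v_1)$. A rule can test $w_l=t_l$ for all $l$ in a set $J$ and then add a vector $\Delta$ to $w$. For this, take $a^r=(0,t_1,t_2,t_3)$, $b^r=a^r+(0,\Delta)$, the block $\{1\}\cup\{l+1:l\in J\}$, and singleton blocks otherwise. We use the following rules, with $0\le i<P$.

| Test | $\Delta$ |
|---|---|
| $w_1=0$ | $(0,-P,1)$ |
| $w_1=0,\ w_2=i$ | $(i+1,\nu_i-i,0)$ |
| $w_1=i+1$ | $(0,\mu_i,-1)$ |
| $w_1=i+1,\ w_3=0$ | $(-i-1,0,0)$ |

From $w=(0,Pj+i,0)$, the program can leave $w_1=0$ only after exactly $j$ uses of the first rule, and it then arrives at $(i+1,\nu_i,j)$. It can return to $w_1=0$ only after exactly $j$ uses of the third rule, and it then arrives at $(0,g(Pj+i),0)$. Hence the reachable configurations with $w_1=w_3=0$ are exactly those with $w_2$ in the orbit of $\sigma$. ∎

## IV. Convolutions that execute programs

Throughout this section, we fix $2<p<\infty$, a base $\lambda\ge4$ and a program satisfying (5). A configuration $v$ will be represented by the state $x=\lambda^v$. We first encode the steps by vectors called tiles. We then build a static block that loses energy unless its input is a permitted combination of tiles, and finally we connect copies of this block in time.

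### A. Tiles

Each tile $\tau$ has an incoming vector $\alpha_\tau\in\mathbb R^n$ and an outgoing vector $\beta_\tau\in\mathbb R^n$. The set $\mathcal T$ of tiles consists of:

* the start tile $\mathsf s$, with $(\alpha,\beta)=(0,\lambda^s)$;
* the final tile $\mathsf f$, with $(\alpha,\beta)=(\lambda^f,0)$;
* a rule tile $(r,S)$ for each rule $r$ and block $S\in\mathcal P_r$, whose vectors $\alpha,\beta$ agree with $\lambda^{a^r},\lambda^{b^r}$ on $S$ and vanish elsewhere.

Let $\mathcal E$ be the set of unordered pairs of rule tiles that belong to different rules. Let $\chi_\tau\in\{0,1\}^{\mathcal E}$ indicate the pairs containing $\tau$, and put

$$
\pi_\tau=(\alpha_\tau,\beta_\tau,\chi_\tau)\in\mathbb R^{q},\qquad q=2n+|\mathcal E| .
$$

By (5), all nonzero entries of these vectors lie in $[1,L]$, where $L$ denotes the largest one.

For $z\in\mathbb R^{\mathcal T}$, we write $\alpha(z)=\sum_\tau z_\tau\alpha_\tau$ and $\beta(z)=\sum_\tau z_\tau\beta_\tau$. A tile is *active* if $z_\tau\neq0$. We call $z$ *admissible* if the vectors $\pi_\tau$ of its active tiles have pairwise disjoint supports.

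The tiles of one rule may be active together. An active rule tile excludes $\mathsf s$, $\mathsf f$ and the tiles of all other rules. Consequently, an admissible $z$ has the following properties.

* **(A1)** If $z_{\mathsf f}\ne0$, then $\alpha(z)=z_{\mathsf f}\lambda^f$.
* **(A2)** If $\beta(z)$ has no zero entry, then either $\beta(z)=z_{\mathsf s}\lambda^s$, or the active tiles are exactly the tiles of one rule.

### B. A static block that selects tiles

Let $M\ge2$ be the least power of two with $M\ge|\mathcal T|$, and identify $\mathcal T$ with a subset of $\{1,\dots,M\}$. Let $H\in\{\pm1\}^{M\times M}$ be the Sylvester–Hadamard matrix, so that $H^\top H=MI$ and the first column of $H$ is $\mathbf 1$. For $X\in\mathbb R^{M\times q}$, we define

$$
\widehat X=\frac1M HX,\qquad 
\zeta_\tau(X)=\frac{\langle\widehat X_\tau,\pi_\tau^{p-1}\rangle}{\|\pi_\tau\|^p},\qquad
\delta(X)=\frac{\|X\|^p}{M}-\sum_{\tau\in\mathcal T}\|\zeta_\tau(X)\pi_\tau\|^p, \tag{6}
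$$

where $\widehat X_\tau$ is row $\tau$ of $\widehat X$. Since $X=H^\top\widehat X$, the first row of $X$ is the sum of the rows of $\widehat X$. We denote its first $2n$ entries by $(x,x^+)$. Finally, we set

$$
\gamma=\big\lceil(2^{p/2-1}-1)^{-1/p}\big\rceil,\qquad \Gamma=(4+\gamma)ML .
$$

**Lemma 3.** (i) For every admissible $z$, there is an $X$ with $\zeta(X)=z$, $\delta(X)=0$ and $(x,x^+)=(\alpha(z),\beta(z))$.

(ii) Every $X$ satisfies $\delta(X)\ge0$. With $e=\delta(X)^{1/p}$, there is an admissible $z$ such that

$$
\|x-\alpha(z)\|_\infty\le\Gamma e,\qquad \|x^+-\beta(z)\|_\infty\le\Gamma e,
$$

and $z_\tau=\zeta_\tau(X)$ whenever $|\zeta_\tau(X)|>\Gamma e$.

*Proof.* For rows $\tau\notin\mathcal T$, we read $z_\tau\pi_\tau$ and $\zeta_\tau\pi_\tau$ as zero.

(i) Take $\widehat X_\tau=z_\tau\pi_\tau$. Each column of $\widehat X$ has at most one nonzero entry, and the corresponding column of $X$ has $M$ entries of that modulus. Thus $\|X\|^p=M\sum_\tau\|z_\tau\pi_\tau\|^p$, and the claims follow.

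(ii) Let $\xi^1,\dots,\xi^q$ be the columns of $\widehat X$. Jensen's inequality gives $M^{-1}\|H^\top\xi^i\|_p^p\ge\|\xi^i\|_2^p$, so that

$$
\delta(X)\ge\sum_{i=1}^q\big(\|\xi^i\|_2^p-\|\xi^i\|_p^p\big)+\sum_{\tau=1}^M\big(\|\widehat X_\tau\|^p-\|\zeta_\tau\pi_\tau\|^p\big). \tag{7}
$$

Consider a column $\xi$ whose second largest entry in modulus has modulus $t$. Since $\|\xi\|_2^2\ge2t^2$,

$$
\|\xi\|_2^p-\|\xi\|_p^p=\sum_j\xi_j^2\big(\|\xi\|_2^{p-2}-|\xi_j|^{p-2}\big)\ge(2^{p/2-1}-1)\,t^p .
$$

Next, consider a row $w=\widehat X_\tau$ and put $\bar w=\zeta_\tau\pi_\tau$. By Hölder's inequality, $w\mapsto\bar w$ is a linear projection of norm at most one. Hence $\|\frac{w+\bar w}2\|\ge\|\bar w\|$. Clarkson's inequality [18] for $p\ge2$,

$$
\Big\|\frac{w+\bar w}2\Big\|^p+\Big\|\frac{w-\bar w}2\Big\|^p\le\frac{\|w\|^p+\|\bar w\|^p}2,
$$

then yields $\|w\|^p-\|\bar w\|^p\ge2^{1-p}\|w-\bar w\|^p$.

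All terms in (7) are therefore nonnegative, so $\delta(X)\ge0$ and each term is at most $e^p$. It follows that each column of $\widehat X$ has at most one entry of modulus greater than $\gamma e$, and that

$$
\|\widehat X_\tau-\zeta_\tau\pi_\tau\|_\infty\le2e\qquad\forall\tau. \tag{8}
$$

Set $z_\tau=\zeta_\tau$ if $|\zeta_\tau|>(2+\gamma)e$, and $z_\tau=0$ otherwise. If $\tau$ is active, then (8) gives $|\widehat X_{\tau i}|>\gamma e$ on the support of $\pi_\tau$. Thus $z$ is admissible. Moreover,

$$
\|\widehat X_\tau-z_\tau\pi_\tau\|_\infty\le2e+(2+\gamma)Le\le(4+\gamma)Le .
$$

Summing over the $M$ rows proves the bounds on $x$ and $x^+$. ∎

Note that $\gamma\to\infty$ as $p\downarrow2$. In the Euclidean norm, overlapping tiles can be superposed at no cost.

### C. The convolutional layer

The layer has $c=Mq$ input channels, which we arrange as a matrix $u_k\in\mathbb R^{M\times q}$. We denote the first $2n$ entries of its first row by $(u_k',u_k'')$. Let $X_k$ be the matrix obtained from $u_k$ by replacing these entries with $(x_k,x_{k+1})$. With $\eta=1/(20\Gamma)$, we define

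$$
x_{k+1}=\frac{u_k'+u_k''}2,\qquad 
y_k=\Big(\big(M^{1/p}\|\pi_\tau\|\,\zeta_\tau(X_k)\big)_{\tau\in\mathcal T},\ \ \eta\,\zeta_{\mathsf f}(X_k)\Big). \tag{9}
$$

This is a linear system (3) with $A=0$. It is therefore a convolution of size two with $n$ states and $d=|\mathcal T|+1$ outputs. The last output rewards the use of the final tile.

**Lemma 4.** Every step of (9) satisfies

$$
\|x_{k+1}\|^p+\|y_k\|^p\le\|x_k\|^p+\|u_k\|^p-M\delta(X_k)+\eta^p|\zeta_{\mathsf f}(X_k)|^p. \tag{10}
$$

For every admissible $z$, some input moves the state from $\alpha(z)$ to $\beta(z)$ with

$$
\|\beta(z)\|^p+\|y_k\|^p=\|\alpha(z)\|^p+\|u_k\|^p+\eta^p|z_{\mathsf f}|^p. \tag{11}
$$

*Proof.* By (6) and the definition of $X_k$,

$$
\begin{aligned}
\|y_k\|^p&=\|X_k\|^p-M\delta(X_k)+\eta^p|\zeta_{\mathsf f}(X_k)|^p,\\
\|X_k\|^p&=\|u_k\|^p-\|u_k'\|^p-\|u_k''\|^p+\|x_k\|^p+\|x_{k+1}\|^p .
\end{aligned}
$$

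Convexity gives $\|u_k'\|^p+\|u_k''\|^p\ge2\|x_{k+1}\|^p$, with equality if $u_k'=u_k''$. This proves (10). For (11), take $u_k'=u_k''=\beta(z)$ and copy the other entries of $u_k$ from the matrix in Lemma 3(i). ∎

We call the steps in (11) *exact*. It remains to control inputs that follow the program only approximately, or not at all. This is the purpose of (5): read backward in time, the amplitudes grow geometrically, and so does the cost of a fault.

**Theorem 5.** Let $K$ be the kernel of (9). For every $N\ge1$, we have $\operatorname{Lip}_{p,N}(K)>1$ if and only if the program accepts in at most $N-2$ steps. In particular, $K\in\mathcal B_p$ if and only if the program does not accept.

*Proof.* Suppose that $s=w^0\to\dots\to w^T=f+t\mathbf 1$ with $T\le N-2$. Then the states

$$
0,\ \lambda^{w^0},\ \dots,\ \lambda^{w^T},\ 0
$$

are connected by exact steps. The first step uses $z_{\mathsf s}=1$, and the last uses $z_{\mathsf f}=\lambda^t$. A step that applies rule $r$ to $w$ uses $z_{(r,S)}=\lambda^{w_i-a^r_i}$, which does not depend on the choice of $i\in S$. Summing (11) gives $\|y\|^p-\|u\|^p=\eta^p\lambda^{tp}>0$. Appending zero inputs shows that $\operatorname{Lip}_{p,N}(K)>1$.

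Now suppose that the program does not accept in at most $N-2$ steps. Take any input of length $N$ and put $e_k=\delta(X_k)^{1/p}$. We claim that

$$
|\zeta_{\mathsf f}(X_k)|\le20\,\Gamma\max_{0\le j\le k}2^{-j}e_{k-j},\qquad k=0,\dots,N-1. \tag{12}
$$

Given (12), we obtain

$$
\eta^p\sum_k|\zeta_{\mathsf f}(X_k)|^p\le\sum_k\sum_{j\le k}2^{-jp}e_{k-j}^p\le2\sum_k\delta(X_k).
$$

Since $M\ge2$ and $x_0=0$, summing (10) then yields $\|y\|\le\|u\|$, as required.

Assume that (12) fails at some $k$. Both sides are absolutely homogeneous in $u$, so we can scale the input such that

$$
\zeta_{\mathsf f}(X_k)=1,\qquad \Gamma e_{k-j}<2^j/20\quad(0\le j\le k). \tag{13}
$$

Write $E(x,v)=\max_i|x_i\lambda^{-v_i}-1|$. For $j=0,\dots,k$, we construct a configuration $v^j\in\mathbb Z^n$ that leads to $f$ in $j$ steps and satisfies

$$
v^j\ge j\mathbf 1,\qquad E(x_{k-j},v^j)\le\theta_j:=\tfrac9{20}-\tfrac25\,2^{-j}. \tag{14}
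$$

For $j=0$, apply Lemma 3(ii) to $X_k$. By (13), the resulting $z$ has $z_{\mathsf f}=1$, so $\alpha(z)=\lambda^f$ by (A1). Since $f\ge0$ and $\Gamma e_k<1/20=\theta_0$, we can take $v^0=f$.

Suppose that $v^j$ has been constructed for some $j<k$. Apply Lemma 3(ii) to $X_{k-j-1}$. We obtain an admissible $z$ such that $\alpha(z)$ and $\beta(z)$ differ from $x_{k-j-1}$ and $x_{k-j}$ by less than $2^j/10$ in each entry. As $\lambda^{v^j}\ge4^j\mathbf 1$,

$$
E(\beta(z),v^j)\le\theta_j+\tfrac1{10}2^{-j}<\tfrac12 .
$$

Thus all numbers $\beta(z)_i\lambda^{-v_i^j}$ lie in $(\frac12,\frac32)$. The ratio of any two of them lies in $(\frac13,3)$. If such a ratio is an integer power of $\lambda\ge4$, it must therefore equal one. We apply this observation to the two cases of (A2).

If $\beta(z)=z_{\mathsf s}\lambda^s$, then $v^j-s$ is constant. The program then accepts in $j\le N-2$ steps, which is excluded.

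Hence the active tiles are those of a rule $r$, and $v^j-b^r$ is constant on each block of $\mathcal P_r$. Put $v^{j+1}=v^j-b^r+a^r$. Then $r$ permits the step $v^{j+1}\to v^j$, and $v^{j+1}\ge(j+1)\mathbf 1$ by (5). Furthermore, $\alpha(z)_i\lambda^{-v^{j+1}_i}=\beta(z)_i\lambda^{-v^j_i}$ for all $i$, so that

$$
E(x_{k-j-1},v^{j+1})\le E(\beta(z),v^j)+\tfrac1{10}2^{-j}\le\theta_j+\tfrac15\,2^{-j}=\theta_{j+1}.
$$

This completes the induction. For $j=k$, (14) gives $E(x_0,v^k)<1$, which contradicts $x_0=0$. Hence (12) holds. ∎

## V. Limits of direct parameterization

We now apply Theorem 5 to three programs, and we then discuss what remains possible.

### A. Complete parameterizations

**Theorem 6.** Let $m\ge2$, $c,d\ge16$ and $1\le p\le\infty$. Problem 1 has a tame solution if and only if $p\in\{1,2,\infty\}$. For every other $p$, the set $\mathcal B_p$ is not tame, and every tame map into $\mathcal B_p$ misses a nonempty open set of kernels with $\operatorname{Lip}_p(K)<1$.

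*Proof.* The gain $\operatorname{Lip}_\infty(K)$ is the largest absolute row sum of $[K_0\ \cdots\ K_{m-1}]$, and $\operatorname{Lip}_1$ follows from (2). The gain $\operatorname{Lip}_2(K)$ is the maximum of the spectral norm of $\sum_jK_j\omega^j$ over $|\omega|=1$. These three functions are semialgebraic, so $K\mapsto K/\max\{1,\operatorname{Lip}_p(K)\}$ is a tame solution.

Let $2<p<\infty$ and $\lambda=4$. Consider the program on two registers with

$$
s=(0,\sigma),\qquad f=(0,0),\qquad a=(1,3),\qquad b=(0,0), \tag{15}
$$

whose only rule has singleton blocks. The rule lowers $v_2-v_1$ by two, so for an integer $\sigma\ge0$ the program accepts exactly when $\sigma$ is even. There are four tiles and $\mathcal E=\emptyset$. The layer (9) therefore has 16 inputs and 5 outputs, and we pad it with zeros.

The formulas defining its kernel make sense for all real $\sigma\ge0$ and give a tame curve $K(\sigma)$. By Theorem 5, the set $\{\sigma:K(\sigma)\in\mathcal B_p\}$ contains all odd positive integers and no even ones. By (T1) and (T2), $\mathcal B_p$ is not tame. The case $1<p<2$ follows from (2).

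The closure of the image of a tame map into $\mathcal B_p$ is tame, so it is a proper closed subset of $\mathcal B_p$. Since the open set $\{\operatorname{Lip}_p<1\}$ is dense in $\mathcal B_p$, the last claim follows. ∎

In particular, the convex set $\mathcal B_4$ has no description by finitely many LMIs or polynomial inequalities, however many auxiliary variables are allowed.

### B. Storage functions

One might still hope to certify each kernel by a storage function whose complexity depends on the kernel. This fails as well.

**Theorem 7.** For every $p\in(1,\infty)\setminus\{2\}$, there is a kernel $K\in\mathcal B_p$ of size two, with two states and at most 64 input and output channels, such that no realization of $K$ has a tame storage function.

*Proof.* Let $p>2$. Take (15) with $\sigma=1$, and add a second rule with $a=(3,1)$, $b=(0,0)$ and singleton blocks. The difference $v_2-v_1$ stays odd, so $K\in\mathcal B_p$ by Theorem 5. Here $|\mathcal T|=6$ and $M=q=8$, which gives 64 inputs and 7 outputs.

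Let $V$ be a storage function for (9), and put $W(x)=V(x)-\|x\|^p$. By (4) and (11), every admissible $z$ satisfies

$$
W(\beta(z))+\eta^p|z_{\mathsf f}|^p\le W(\alpha(z)).
$$

Consider the rays $R_i=\{t(1,4^i):t>0\}$, $i\in\mathbb Z$. Exact steps lead from $0$ to every point of $R_1$, and they map $R_i$ onto $R_{i-2}$ and onto $R_{i+2}$. They also lead from every point of $R_0$ to $0$ with $z_{\mathsf f}\ne0$. Since $W(0)=0$, we get $W\le0$ on all odd rays and $W>0$ on all even rays. The set $\{t>0:W(1,t)\le0\}$ violates (T2), so $V$ is not tame.

Next, we treat other realizations. In (9), $B$ is surjective. Moreover, $C$ is injective, because the output of a tile $(r,\{i\})$ depends on the $i$-th state and not on the other. Thus (9) is minimal. For any realization $(A',B',C',D)$, the Kalman decomposition provides a linear map $T$ from its reachable subspace onto $\mathbb R^2$ such that $TB'=B$, and such that $TA'=0$ and $C'=CT$ on this subspace. A tame storage function $V'$ would then give the tame storage function $x\mapsto\inf\{V'(x'):Tx'=x\}$ for (9), which is impossible.

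Finally, let $p<2$, and take the transpose of the kernel constructed for $p'$. Suppose that one of its realizations has a tame storage function $V$. Write (4) as $F(Sw)\le G(w)$, where

$$
S=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad F(x,y)=\frac{V(x)+\|y\|^p}p,\qquad G(x,u)=\frac{V(x)+\|u\|^p}p .
$$

The convex conjugates satisfy

$$
G^*(S^\top\xi)=\sup_w\big(\langle\xi,Sw\rangle-G(w)\big)\le F^*(\xi).
$$

This is (4) for the exponent $p'$, the transposed realization and the function $p'(V/p)^*$. That function is tame, nonnegative and zero at the origin, which contradicts the first part. ∎

### C. Undecidability

**Theorem 8.** There is an integer $c_0$ such that, for every rational $p\in(1,\infty)\setminus\{2\}$, the following problem is undecidable: given $K_0,K_1\in\mathbb Q^{c_0\times c_0}$ with $\operatorname{rank}K_1\le4$, decide whether the filter $y_k=K_0u_k+K_1u_{k-1}$ has $\ell_p$ gain at most one.

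*Proof.* By (2), we may assume $p=p_1/p_2>2$ with positive integers $p_1,p_2$. Take the programs of Lemma 2, normalized to satisfy (5), and choose $\lambda=4^{p_2}$. Then $\pi_\tau$, $\pi_\tau^{p-1}$, $\|\pi_\tau\|^p$ and $\Gamma$ are integral. Hence $\eta$ and the coefficients of $\zeta_\tau$ are rational.

In (9), replace each scalar output $M^{1/p}\|\pi_\tau\|\zeta_\tau$ by $M$ copies of the vector $\zeta_\tau\pi_\tau$. This leaves $\|y_k\|$ unchanged. The resulting kernel is rational, is computable from $\sigma$ and has four states. Its numbers of channels depend only on the fixed list of rules, so we can pad it to a fixed size $c_0\times c_0$. By Theorem 5, it lies in $\mathcal B_p$ exactly when the program does not accept. ∎

**Corollary 9.** For the kernels and exponents in Theorem 8:

(i) Every sound system of finite, algorithmically checkable certificates fails to certify some kernel in $\mathcal B_p$.

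(ii) There is no computable length $N(K)$ such that $\operatorname{Lip}_{p,N(K)}(K)\le1$ implies $K\in\mathcal B_p$.

*Proof.* For rational $p$ and given $N$, the statement $\operatorname{Lip}_{p,N}(K)\le1$ is a first-order sentence over the real field and is therefore decidable [19]. Together with Theorem 8, this proves (ii). If (i) failed, we could decide membership in $\mathcal B_p$ by searching in parallel for a certificate and for a violating length. ∎

**Remark 10.** Theorems 6 and 8 carry over to the nonlinear layers of [1]. Let $\phi$ be an activation that is slope-restricted in $[0,1]$, and let $h$ be a bias with $\phi'(h_i)=1$, for example ReLU with $h=\mathbf 1$ or tanh with $h=0$. The layer $u\mapsto\phi(h+y)$ has Lipschitz constant at most $\operatorname{Lip}_{p,N}(K)$, and its derivative at $u=0$ shows that equality holds. Hence $\mathcal B_p$ is a slice of the closed set of admissible pairs $(K,h)$, and the negative statements apply to that set too.

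### D. What remains possible

The obstruction concerns exactness, and it needs at least two states. Both facts follow from standard arguments.

**Lemma 11.** Let $1<p<\infty$.

(i) For every $\varepsilon\in(0,1)$, there is a tame map into $\mathcal B_p$ whose image contains $(1-\varepsilon)\mathcal B_p$.

(ii) The kernels in $\mathcal B_p$ of size two with $\operatorname{rank}K_1\le1$ form a tame set, and each has a one-state realization with a storage function $P|x|^p$.

*Proof.* (i) Extend an input by zero to all of $\mathbb Z$, and let $N\ge m$. In every window of $N$ consecutive times, the last $N-m+1$ outputs depend only on the inputs in that window. Applying the bound $\operatorname{Lip}_{p,N}(K)$ in each window and summing the $p$-th powers gives

$$
\operatorname{Lip}_{p,N}(K)\le\operatorname{Lip}_p(K)\le\vartheta_N\operatorname{Lip}_{p,N}(K),\qquad 
\vartheta_N=\Big(\frac N{N-m+1}\Big)^{1/p}.
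$$

By (T1), the map $K\mapsto K/\max\{1,\vartheta_N\operatorname{Lip}_{p,N}(K)\}$ is tame. It takes values in $\mathcal B_p$ and fixes $\vartheta_N^{-1}\mathcal B_p$, so it suffices to choose $N$ large.

(ii) Write $K_1=CB$ with a nonzero row $B$. Every state is reachable, so the available storage is finite. It is also absolutely homogeneous of degree $p$, and hence equals $P|x|^p$. The existence of $B$, $C$ and $P\ge0$ with $K_1=CB$ and (4) is a tame condition on $K$. ∎

## VI. An explicit example

In this section, we spell out the layer for the program (15) with $p=4$. The input $u_k$ is a $4\times4$ matrix. With $t=4^\sigma$, the tiles are

$$
\pi_1=(0,0,1,t),\quad \pi_2=(4,0,1,0),\quad \pi_3=(0,64,0,1),\quad \pi_4=(1,1,0,0),
$$

where the first is $\mathsf s$ and the last is $\mathsf f$. The functionals in (6) are

$$
\zeta_1=\frac{\widehat X_{13}+t^3\widehat X_{14}}{1+t^4},\quad
\zeta_2=\frac{4^3\widehat X_{21}+\widehat X_{23}}{4^4+1},\quad
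\zeta_3=\frac{64^3\widehat X_{32}+\widehat X_{34}}{64^4+1},\quad
\zeta_4=\frac{\widehat X_{41}+\widehat X_{42}}2 .
$$

The five outputs are $\sqrt2\,\|\pi_\tau\|_4\,\zeta_\tau$ for $\tau=1,\dots,4$, and $\eta\zeta_4$ with $\eta=1/(400\max\{64,t\})$.

For $t=16^j$, exact steps produce the trajectory

$$
0\to(1,16^j)\to\tfrac14(1,16^{j-1})\to\dots\to4^{-j}(1,1)\to0,
$$

along which $\|y\|_4^4-\|u\|_4^4=\eta^4\,4^{-4j}>0$. By Theorem 5, no shorter input violates the bound. For $t=4\cdot16^j$, no input of any length violates it.

| $t$ | $1$ | $4$ | $16$ | $64$ | $256$ | $1024$ |
|---|---|---|---|---|---|---|
| Least $N$ with $\operatorname{Lip}_{4,N}>1$ | 2 | none | 3 | none | 4 | none |

The excess becomes very small as $j$ grows, in agreement with Lemma 11(i).

## VII. Conclusion

We showed that $\ell_1$, $\ell_2$ and $\ell_\infty$ are the only $\ell_p$ norms in which multichannel Lipschitz-bounded 1D convolutions have a complete, tame and length-independent parameterization. For all other exponents, two states suffice to rule out tame storage functions. For the rational ones among them, four states make the gain bound undecidable. Conservatism can then be made arbitrarily small, but it cannot be removed. Our construction uses several channels and the stacked $\ell_p$ norm. Single-channel kernels, and norms that are Euclidean across channels, remain to be studied.
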